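# Cure rate and extreme value index from arbitrarily short follow-up through total positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a study ends before all susceptible subjects have failed, the cure rate can only be reached by extrapolation. Extreme value methods, such as the Pareto, log-normal and Weibull probability plots of Beirlant, Bladt and Van Keilegom, correct the Kaplan–Meier plateau but are not consistent for a fixed length of follow-up. The three laws behind these plots, and the whole generalized F family, belong to one infinite-dimensional class: on the logarithmic scale, their densities are Pólya frequency functions. We prove that in this class, apart from an explicit exceptional case, arbitrarily short follow-up determines both the cure rate and the extreme value index. We construct consistent estimators, and shrinking confidence intervals that are valid for every sample size and every censoring distribution. No tail type, sample fraction or penalty has to be chosen. The cure rate is recovered at rate $n^{-1/2}$ at Pareto and log-normal laws, and at rate $n^{-\Theta(1/\log\log n)}$ at Weibull laws. The corresponding rates for the extreme value index are $n^{-1/2}$, $n^{-1/8}$ and $(\log n)^{-3+o(1)}$. We prove lower bounds that match all six rates.

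**Keywords:** cure rate, insufficient follow-up, censored extremes, Pólya frequency function, honest confidence interval.

## 1. Introduction

In many studies of a time to event, part of the population never experiences the event. The size of this part, the cure rate, is classically estimated from the plateau of the Kaplan–Meier curve. That estimator is consistent only if the support of the censoring time covers that of the susceptible lifetimes [17]. When follow-up is insufficient, the late failures are never seen and their mass has to be extrapolated.

Extreme value theory is a natural guide. Three-point corrections of the plateau were given in [9] for the Fréchet domain and in [8] for the Gumbel domain. Beirlant, Bladt and Van Keilegom [1] use all the top order statistics. They fit a Pareto, log-normal or Weibull probability plot, with the aim of recovering at once the cure rate, the tail parameter and the type of tail. For a fixed censoring endpoint $\tau_c$, however, their limit theorem centers the cure rate estimator at the same value as the plateau. This reflects a real obstacle, since a max-domain condition says nothing about a distribution on a bounded interval. Consistency for fixed $\tau_c$ is usually obtained from a parametric family instead: log-normal [3], Weibull [10], generalized F [18], or phase-type of a given order [2]. The answer then depends on the family chosen.

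We show that the aim of [1] can be achieved with fixed follow-up and without choosing a family. The three plots share the axis $\log t$, and on that axis each of the three reference densities is a totally positive kernel. We assume this property alone. The resulting class is closed under independent products and powers, and contains all five families in the simulation study of [1]. Its extreme value index ranges over $[0,\infty)$, and we impose no bounds on its parameters. We obtain identification, consistent estimation and honest confidence intervals in this class. We also find the best possible precision at each of the three reference laws, and a single procedure attains it at all three.

The class was characterized by Schoenberg [22]; see also [14], and [4] for its relation to gamma variables. Its members are infinitely divisible on the logarithmic scale, so the closest precedents of our identification theorem are the half-line theorems of Rossberg [20, 21] and Ibragimov [15]. Ibragimov proved that an infinitely divisible distribution function, with characteristic function holomorphic in the upper half-plane, is determined among infinitely divisible laws by its nonzero restriction to a left half-line. In our problem the total mass is unknown, and the holomorphy condition fails for Weibull and Burr lifetimes. Total positivity of order two, which is log-concavity, has been used for censored data with a cure parameter in [7], but it does not identify the unobserved mass. Stability estimates for analytic continuation, such as [13], start from an a priori bound in a complex domain, which is not available here. Projecting a confidence band onto a model, and reading off rates from a modulus of continuity, are standard ideas [5, 6]. Our work lies in showing that the projection shrinks, and how fast.

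Section 2 introduces the model and the estimators. Section 3 contains the asymptotic results, Section 4 gives the finite-sample guarantees, and Section 5 concludes. The proofs are in the appendices.

## 2. Cure rate estimation based on total positivity

Let $T\in(0,\infty]$ be the survival time and $p=\Pr(T<\infty)>0$, so that the cure rate is $1-p$. Write $F(t)=\Pr(T\le t)=pF_0(t)$, where $F_0$ is the distribution function of the susceptible subjects. The censoring time is finite and independent of $T$. Its distribution function $G$ is arbitrary and unknown, with right endpoint $\tau_c$. We observe $n$ independent copies $(Z_i,\delta_i)$ of the minimum of the two times and the failure indicator.

### 2.1. The Pólya frequency model

A probability density $f$ on $\mathbb R$ is a Pólya frequency function if $\det\{f(x_i-y_j)\}\ge0$ for all $x_1<\dots<x_r$, all $y_1<\dots<y_r$ and all $r$. Let $\mathcal P$ be the set of all $F=pF_0$ for which $\log T$ has such a density under $F_0$. By Schoenberg's theorem [22], this means that under $F_0$

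$$
\log T\overset{d}{=}\mu+\sigma\zeta+\sum_j\theta_j(\xi_j-1),\qquad 0<\sigma^2+\sum_j\theta_j^2<\infty. \tag{2.1}
$$

Here $\zeta$ is standard normal, the $\xi_j$ are standard exponential, and all are independent. The *factors* $\theta_j$ form an empty, finite or countable family of nonzero real numbers. Thus $T$ is a log-normal variable multiplied or divided by any number of independent Pareto variables.

Let $g$ be the density of $x\mapsto F(e^x)$. In a strip around the imaginary axis, $\int e^{-sx}g(x)\,dx=1/\Psi(s)$, where

$$
\Psi(s)=p^{-1}e^{\mu s-\sigma^2s^2/2}\prod_j(1+\theta_js)e^{-\theta_js} \tag{2.2}
$$

is entire. We use the classical Laguerre–Pólya theorem [14]: a locally uniform limit of functions (2.2) that does not vanish at $0$ is again of this form, possibly with $\sigma^2+\sum\theta_j^2=0$.

#### 2.1.1. Pareto, log-normal and Weibull laws

A Pareto law has $\sigma=0$ and one positive factor. A log-normal law has no factors. A Weibull law with shape $\beta$ has $\sigma=0$ and $\theta_j=-1/(\beta j)$, $j\ge1$.

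More generally, the product formula for $1/\Gamma$ shows that the logarithm of a gamma variable with shape $a$ has factors $-1/(a+j)$, $j\ge0$. Hence $\mathcal P$ contains the generalized gamma, log-logistic, Burr and generalized F families.

#### 2.1.2. The extreme value index and the follow-up condition

Put
$$\gamma=\max\{0,\ \sup_j\theta_j\}.$$
If $\gamma>0$ and this factor occurs $m$ times, Breiman's lemma gives $1-F_0(t)\sim\text{const}\cdot t^{-1/\gamma}(\log t)^{m-1}$. So $F_0$ is of Pareto type with extreme value index $\gamma$. If $\gamma=0$, all positive moments of $F_0$ are finite, as for the log-normal and Weibull laws.

Define
$$
t_*=\begin{cases}\exp(\mu-\sum_j\theta_j)&\text{if }\sigma=0\text{ and }\sum_j|\theta_j|<\infty,\\ 0&\text{otherwise.}\end{cases}
$$
Our only condition on follow-up is

**(A)** there is a $t_0\in(t_*,\tau_c)$ with $0<F(t_0)<1$.

For log-normal, Weibull and generalized F laws, (A) holds for every $\tau_c>0$. For a Pareto law, $t_*$ is the left endpoint, so (A) asks only that failures can be observed.

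### 2.2. Joint estimation by minimum distance

A tilde marks the quantities attached to a candidate $\tilde F\in\mathcal P$. With $\tilde\Lambda=-\log(1-\tilde F)$, let
$$
d_n(\tilde F)=\sup_{t\ge0}\Big|\frac1n\sum_{i=1}^n\big\{\delta_i\mathbf 1_{\{Z_i\le t\}}-\tilde\Lambda(Z_i\wedge t)\big\}\Big|.
$$
This compares the observed and expected numbers of failures.

Fix a sequence that is dense in $\mathcal P$ for the supremum norm. Let $\hat F$ be its first member whose value of $d_n$ is within $1/n$ of the infimum over the sequence. The estimators $\hat p$ and $\hat\gamma$ are the parameters of $\hat F$.

For $\alpha\in(0,1)$, let
$$
\mathcal C_n=\{\tilde F\in\mathcal P:\ d_n(\tilde F)\le(n\alpha)^{-1/2}\}.
$$
Let $I_n^p$ and $I_n^\gamma$ be the smallest intervals containing the values $\tilde p$ and $\tilde\gamma$ over $\mathcal C_n$. Section 4 shows that their joint coverage is at least $1-\alpha$. Statements about their lengths refer to outer probability, and an empty interval has length zero.

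## 3. Asymptotic theory

Throughout, $F$ and $G$ are fixed. In particular, follow-up does not grow with $n$. We write $\|\cdot\|_{t_0}$ for the supremum norm on $[0,t_0]$.

**Theorem 1 (Identification and consistency).** *Let $F\in\mathcal P$.*

*(a) Let $t_0>t_*$ and $F(t_0)>0$. Then $F$ is the only member of $\mathcal P$ with its values on $[0,t_0]$. Moreover, if $\tilde F_k\in\mathcal P$ and $\|\tilde F_k-F\|_{t_0}\to0$, then $\tilde\Psi_k\to\Psi$ locally uniformly, $\tilde p_k\to p$, $\tilde\gamma_k\to\gamma$, and $\tilde F_k\to F$ uniformly on $[0,\infty)$.*

*(b) Under (A), the errors $|\hat p-p|$, $|\hat\gamma-\gamma|$, $\sup_t|\hat F(t)-F(t)|$ and the lengths of $I_n^p$ and $I_n^\gamma$ tend to zero in probability.*

**Theorem 2 (Rates of convergence).** *Assume (A). Then $|\hat p-p|$ and the length of $I_n^p$ are $O_P(r_n^p)$, while $|\hat\gamma-\gamma|$ and the length of $I_n^\gamma$ are $O_P(r_n^\gamma)$, with the following rates.*

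| $F_0$ | $r_n^p$ | $r_n^\gamma$ |
|---|---|---|
| Pareto | $n^{-1/2}$ | $n^{-1/2}$ |
| log-normal | $n^{-1/2}$ | $n^{-1/8}$ |
| Weibull | $n^{-a/\log\log n}$ for some $a>0$ | $(\log\log n)^5(\log n)^{-3}$ |

*The rate $r_n^p=n^{-1/2}$ also holds whenever $\sigma>0$ and there are finitely many factors.*

Let $\Delta_n(\tilde F)$ be the total variation distance between the laws of the whole sample under $(\tilde F,G)$ and under $(F,G)$.

**Theorem 3 (Lower bounds).** *Let $p<1$, $\tau_c<\infty$ and $\eta\in(0,1)$.*

*(a) Let $F_0$ be Pareto or log-normal, and let $\phi$ stand for $p$ or $\gamma$. There are $a>0$ and $\tilde F_n\in\mathcal P$ such that, for large $n$,*
$$\Delta_n(\tilde F_n)\le\eta,\qquad|\tilde\phi_n-\phi|\ge a\,r_n^\phi.$$

*(b) Let $F_0$ be Weibull. There are $A<\infty$ and $\tilde F_n\in\mathcal P$ such that $\Delta_n(\tilde F_n)\to0$ and, for large $n$,*
$$\tilde p_n-p\ge n^{-A/\log\log n},\qquad\tilde\gamma_n\ge(\log n)^{-3-\eta}.$$

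*Consequently, for large $n$, any interval with coverage $1-\alpha$ over $\mathcal P$ is at least as long as the corresponding separation, with probability at least $1-2\alpha-\eta$ under $F$. Any estimator errs by at least half the separation, with probability at least $(1-\eta)/2$, under $F$ or under $\tilde F_n$.*

**Remark.** We comment on the scope of these results.

1. The condition $t_0>t_*$ cannot be dropped. If $T=t_*e^{-\xi_1+\gamma\xi_2}$ under $F_0$, then $F(t)=pt/\{t_*(1+\gamma)\}$ for $t\le t_*$. This determines neither $p$ nor $\gamma$.

2. The laws with $\sigma>0$ and finitely many factors are dense in $\mathcal P$, and include the double Pareto-lognormal laws [19]. At each of them, the cure rate is estimated at the parametric rate without knowing the number of factors.

3. The type of tail can be recognized. Rejecting $\gamma=0$ when $0\notin I_n^\gamma$ has level $\alpha$, and is consistent against every Pareto-type member of $\mathcal P$ satisfying (A). The difficulty of separating log-normal from Pareto-type tails, noted in [1], is quantified by the rate $n^{-1/8}$.

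4. Weibull extrapolation is fragile. Along the sequence in Theorem 3(b), no goodness-of-fit test has asymptotic power above its level. Yet any interval that concentrates within $O_P(n^{-1/2})$ of $p$ under the Weibull law has coverage tending to zero along this sequence. By Theorem 2, no such sequence exists in $\mathcal P$ at a Pareto or log-normal law.

5. The constants in Theorem 2 depend on $F$ and $G$, and can be large when follow-up is short. The coverage guarantee of the next section is uniform.

## 4. Finite-sample behavior

Let $Y_n(t)=n^{-1}\sum_i\mathbf 1_{\{Z_i\ge t\}}$ be the fraction of subjects at risk at time $t$.

**Theorem 4 (Coverage).** *For every $F\in\mathcal P$, every $G$, every $n$ and every $r>0$, we have $\Pr\{d_n(F)>r\}\le1/(nr^2)$. In particular,*
$$\Pr(p\in I_n^p,\ \gamma\in I_n^\gamma)\ge1-\alpha.$$
*Almost surely, $d_n(\hat F)\le d_n(F)+1/n$ and, for all $\tilde F\in\mathcal P$ and $t_0>0$,*
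$$\|\tilde F-F\|_{t_0}\le2\{d_n(F)+d_n(\tilde F)\}/Y_n(t_0).$$

No follow-up condition is needed here, so there is no preliminary test of sufficient follow-up. Rejecting when $\mathcal C_n$ is empty gives a level $\alpha$ test of the model itself. Under (A), $Y_n(t_0)$ has a positive limit, and therefore
$$
\sup_{\tilde F\in\mathcal C_n\cup\{\hat F\}}\|\tilde F-F\|_{t_0}=O_P(n^{-1/2}). \tag{4.1}
$$

## 5. Conclusion

Total positivity on the logarithmic scale unites the Pareto, log-normal and Weibull models, and is strong enough to recover the cure rate and the extreme value index from a study of fixed length. One procedure gives valid intervals over the whole class and attains the optimal order of precision at each of the three laws.

The assumption concerns the whole susceptible distribution, and not only its tail. We have not determined the rates at other infinite products, such as Burr laws, where we prove consistency and coverage only. At Weibull laws, the upper and lower bounds differ by the constant in the exponent for $p$, and by a factor $(\log n)^{o(1)}$ for $\gamma$. Finally, the procedure involves a nonconvex optimization, and we have not studied its numerical implementation.

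## Appendix A: Proof of Theorem 1

In the appendices, $C$ denotes a constant that may change from line to line. We put $c=\log t_0$, $M=1/\Psi$ and $\psi(z)=\log(1+z)-z$. For $\tilde F\in\mathcal P$, let
$$
U(s)=\int_{-\infty}^ce^{-sx}(\tilde g-g)(x)\,dx,\qquad V(s)=\int_c^\infty e^{-sx}(\tilde g-g)(x)\,dx.
$$
For some $\eta>0$, $U$ is analytic in $\Re s<\eta$ and $V$ is analytic in $\Re s>-\eta$. On the common strip, $U+V=\tilde M-M$. Also
$$
|U(s)|\le2e^{-c\Re s}\quad(\Re s\le0),\qquad|V(s)|\le2e^{-c\Re s}\quad(\Re s\ge0). \tag{A.1}
$$
We shall also use the inequality $|(1+z)e^{-z}|\le e^{|z|^2/2}$.

### A.1. Identification

Suppose that $\tilde F=F$ on $[0,t_0]$. Then $U=0$, so $\tilde M-M=V$ in the right half-plane. Hence $\Psi$ and $\tilde\Psi$ have the same positive zeros, with the same multiplicities. The negative factors therefore cancel in their ratio, and
$$
e^{h}=\Psi/\tilde\Psi=1+\Psi V\qquad(\Re s\ge0), \tag{A.2}
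$$
where $h$ is a real quadratic polynomial plus $\sum_{\theta_j>0}\psi(\theta_js)-\sum_{\tilde\theta_j>0}\psi(\tilde\theta_js)$.

The function $h$ is analytic off the negative axis and real on the positive axis. Since $\psi(z)=-z^2\int_0^1u(1+uz)^{-1}du$, we have
$$
|h(s)|\le C(1+|s|^2)\qquad\text{for }|\arg s|\le3\pi/4.
$$
We show that $h=0$, which gives $\tilde F=F$.

*Case 1: $\sum_{\theta_j<0}|\theta_j|=\infty$.* By (A.2), $h$ vanishes at the positive zeros $1/|\theta_j|$ of $\Psi$, to at least the same order. These zeros violate the Blaschke condition for the right half-plane, where $h(s)/(1+s)^2$ is bounded. So $h=0$.

*Case 2: $\sum_{\theta_j<0}|\theta_j|<\infty$.* As $s\to+\infty$, we have $\prod_{\theta_j<0}|1+\theta_js|\le e^{o(s)}$. For $\theta_j>0$, the term $\psi(\theta_js)$ is nonpositive and $\psi(\theta_js)/s\to-\theta_j$. Hence
$$
\limsup_{s\to+\infty}s^{-1}\log|\Psi(s)|\le\log t_*<c,
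$$
with $\log0=-\infty$. By (A.1) and (A.2), $h$ decays exponentially on the positive axis.

The function $f(w)=h(w^{3/2})/(1+w)^3$ is bounded on $\Re w\ge0$, and decays faster than every exponential on the positive axis. Fix $A>0$, and apply the Phragmén–Lindelöf principle to $f(w)e^{Aw}$, first in the two quadrants and then in the half-plane. This gives $|f(w)|\le e^{-A\Re w}\sup|f|$. Letting $A\to\infty$ yields $h=0$.

### A.2. Continuity and consistency

Let $\|\tilde F_k-F\|_{t_0}\to0$. Then $\tilde p_k$ is bounded away from zero. So is the probability that the log-concave density $\tilde g_k/\tilde p_k$ gives to a suitable fixed bounded interval.

A log-concave density with variance $v$ is bounded by $v^{-1/2}$ [16, Lemma 5.5]. Hence the variances $v_k=\tilde\sigma_k^2+\sum_j\tilde\theta_{kj}^2$ are bounded. By Chebyshev's inequality, so are the means $\tilde\mu_k$. Since
$$
|\tilde\Psi_k(s)|\le\tilde p_k^{-1}\exp(|\tilde\mu_ks|+v_k|s|^2/2),
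$$
the $\tilde\Psi_k$ form a normal family.

Every subsequential limit has the form (2.2). By Lévy's continuity theorem, it corresponds to a weak limit of $\tilde F_k$ that agrees with $F$ on $[0,t_0)$. This limit is not a point mass, because $F$ is continuous and nonconstant there. By Section A.1 it equals $F$.

Thus $\tilde\Psi_k\to\Psi$ locally uniformly. Evaluating at $0$ gives $\tilde p_k\to p$, and Pólya's theorem gives uniform convergence of $\tilde F_k$. The point $-1/\gamma$ is the negative zero of $\Psi$ nearest to the origin, or $-\infty$ if there is none. So Hurwitz's theorem gives $\tilde\gamma_k\to\gamma$.

Part (b) follows from (a) and (4.1). ∎

## Appendix B: Proof of Theorem 2

By (4.1), it suffices to prove the following deterministic statement.

**Proposition.** *Let $F$ and $t_0$ be as in Theorem 1(a). There are $C,a>0$ such that, for all small $\epsilon$ and all $\tilde F\in\mathcal P$ with $\|\tilde F-F\|_{t_0}\le\epsilon$, the following hold.*

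1. *If $F_0$ is Pareto, then $|\tilde p-p|+|\tilde\gamma-\gamma|\le C\epsilon$.*
2. *If $\sigma>0$ and there are finitely many factors, then $|\tilde p-p|\le C\epsilon$. If also $\gamma=0$, then $\tilde\gamma\le C\epsilon^{1/4}$.*
3. *If $F_0$ is Weibull and $L=\log(1/\epsilon)/\log\log(1/\epsilon)$, then $|\tilde p-p|\le e^{-aL}$ and $\tilde\gamma\le CL^{-3}\log^2L$.*

An increasing affine change of $\log T$ preserves $\mathcal P$ and $p$, and multiplies $\gamma$ by a constant. We use this to standardize $F_0$. In parts 1 and 2 we argue along an arbitrary sequence with $\epsilon\to0$, so that $\tilde\Psi\to\Psi$ by Theorem 1.

### B.1. The Pareto case

We may take $p-F(e^x)=pe^{-x}$ for $x\ge0$. Then $\Psi(s)=(1+s)/p$ and $c>0$.

Under $\tilde F_0$, write $\log T=\tilde\gamma\xi+W$ with $W$ independent of $\xi$. Here $\beta=1/\tilde\gamma\to1$, and $W$ is constant or has a log-concave density. Since $\tilde p\tilde\Psi(s)/(1+\tilde\gamma s)\to1$ locally uniformly, $\mathbb Ee^{sW}\to1$ for every real $s$. Now
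$$
\tilde p-\tilde F(e^x)=\tilde p\,\mathbb E\min\{1,e^{\beta(W-x)}\}=Ae^{-\beta x}-\rho(x),
$$
where $A=\tilde p\,\mathbb Ee^{\beta W}$ and $\rho(x)=\tilde p\,\mathbb E(e^{\beta(W-x)}-1)_+$.

The function $\rho$ is nonincreasing. It is log-concave, since convolution preserves log-concavity, and it converges pointwise to $p(e^{-x}-1)_+$. Put $b=c/4$. For $x\ge0$, log-concavity gives
$$
\rho(x+b)\le\rho(x)\,\frac{\rho(b/2)}{\rho(-b/2)}=o(1)\rho(x).
$$

Let $r=\rho(b)$, $q=e^{-\beta b}$ and $B=Aq(1-q)$. Let $q_0=e^{-b}$ and $B_0=pq_0(1-q_0)$. Comparing the increments of $\tilde F(e^x)$ and $F(e^x)$ between the points $b,2b,3b,4b$ gives
$$
\begin{aligned}
B-r(1+o(1))&=B_0+O(\epsilon),\\
Bq&=B_0q_0+O(\epsilon)+o(r),\\
Bq^2&=B_0q_0^2+O(\epsilon)+o(r).
\end{aligned}
$$
The last two equations show that $q-q_0$ and $B-B_0$ are $O(\epsilon)+o(r)$. The first then gives $r=O(\epsilon)$. Hence $\beta-1$ and $A-p$ are $O(\epsilon)$, and
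$$\tilde p=\tilde F(e^b)+Aq-r=p+O(\epsilon).$$

### B.2. The log-normal case and finite products

Write $\Psi=Qe^{-P}$, where $Q(s)=\prod_{j\le d}(1+\theta_js)$ and $P$ is quadratic. The log-normal case is $d=0$.

By Hurwitz's theorem, we can number the factors of $\tilde\Psi$ so that $\tilde\theta_j\to\theta_j$ for $j\le d$, while $\sup_{j>d}|\tilde\theta_j|\to0$. Put $\tilde Q(s)=\prod_{j\le d}(1+\tilde\theta_js)$. On the imaginary axis, write $\tilde\Psi=\tilde Qe^{-\tilde P-\rho}$, where $\tilde P$ is the Taylor polynomial of degree four of $-\log(\tilde\Psi/\tilde Q)$.

Let $D=\|\tilde P-P\|+\|\tilde Q-Q\|$, where the norm is the sum of the absolute values of the coefficients. Then $D\to0$. The coefficient of $s^4$ in $\tilde P$ is $\frac14\sum_{j>d}\tilde\theta_j^4$, a sum of nonnegative terms. Therefore
$$
\sum_{j>d}\tilde\theta_j^4\le4D,\qquad|\rho(iu)|\le\tfrac15\sum_{j>d}|\tilde\theta_ju|^5\le o(D)|u|^5. \tag{B.1}
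$$

We claim that $D=O(\epsilon)$. Otherwise, along a subsequence, $\epsilon/D\to0$, $(\tilde P-P)/D\to\dot P$ and $(\tilde Q-Q)/D\to\dot Q$. The limits satisfy $\|\dot P\|+\|\dot Q\|=1$ and $\dot Q(0)=0$. By (B.1),
$$
(\tilde M-M)/D\to M(\dot P-\dot Q/Q)
$$
pointwise on the imaginary axis.

This convergence is dominated. At $s=iu$ we have $|Q|,|\tilde Q|\ge1$, and so
$$
|\tilde M-M|\le CD(1+|u|)^{d+5}\max\{|e^{P}|,|e^{\tilde P+\rho}|\}.
$$
Moreover,
$$
|e^{\tilde P+\rho}|^{-2}=\tilde p^{-2}e^{\tilde\sigma^2u^2}\prod_{j>d}(1+\tilde\theta_j^2u^2)
$$
is a power series in $u^2$ with nonnegative coefficients. These converge to the strictly positive coefficients of $p^{-2}e^{\sigma^2u^2}$. So the maximum above is eventually at most $C(1+|u|)^{-d-7}$.

By Fourier inversion, $(\tilde g-g)/D$ converges uniformly to a function $\dot g$ with transform $M(\dot P-\dot Q/Q)$. This transform has Gaussian decay, so $\dot g$ is entire. The integral of $(\tilde g-g)/D$ over any bounded interval in $(-\infty,c)$ is at most $2\epsilon/D$ in absolute value. Hence $\dot g$ vanishes on $(-\infty,c)$, and so everywhere.

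It follows that $Q\dot P=\dot Q$. As $\deg\dot Q\le d=\deg Q$, the polynomial $\dot P$ is constant. Evaluating at $0$ gives $\dot P=\dot Q=0$, a contradiction.

Finally, $|\log\tilde p-\log p|=|\tilde P(0)-P(0)|\le D$. If $\gamma=0$, the first $d$ factors are negative, and (B.1) gives $\tilde\gamma^4\le4D$.

### B.3. The Weibull case

We may take $F_0$ standard exponential, so that $\Psi(s)=1/\{p\Gamma(1-s)\}$, with zeros $1,2,3,\dots$. By Theorem 1, we may assume that $\tilde p\ge p/2$ and $\tilde\gamma\le1$.

The plan is to show, by induction on $N$, that the data determine the first $N$ positive zeros of $\tilde\Psi$ and its slopes there. Positivity then lets us extrapolate to $s=0$. For $N\ge6$, consider the growth bound
$$
|\tilde\Psi(s)|\le\exp(C_1N\log N)\qquad\text{for }|s|\le18N. \tag{G$_N$}
$$

**Step 1: growth determines the zeros.** *Given $C_1$, there is $C_2\ge6$ with the following property. Suppose that $(\mathrm G_N)$ holds and $\epsilon\le e^{-C_2N\log N}$. Then $\tilde\Psi$ has exactly $N$ zeros $\lambda_1,\dots,\lambda_N$ in $[0,N+\frac12]$, counted with multiplicity. With*
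$$
\tilde\ell(s)=\log\frac{\tilde\Psi(s)}{\prod_{i\le N}(\lambda_i-s)},\qquad
\ell(s)=\log\frac{\Psi(s)}{\prod_{i\le N}(i-s)}=-\log\{p\,\Gamma(N+1-s)\},
$$
*we have*
$$
|\lambda_j-j|\le\epsilon^{1/5},\qquad|\tilde\ell(j)-\ell(j)|\le\epsilon^{1/6},\qquad j=1,\dots,N. \tag{B.2}
$$

In this step, $B$ denotes quantities of the form $e^{CN\log N}$, with $C$ depending only on $C_1$, $p$ and $c$. Finitely many of them occur, and we choose $C_2$ so large that each is at most $\epsilon^{-1/100}$.

Define
$$
J=\Psi\tilde\Psi U\quad(\Re s<\eta),\qquad J=\Psi-\tilde\Psi-\Psi\tilde\Psi V\quad(\Re s>-\eta).
$$
The two expressions agree on the common strip, so $J$ is entire. By (A.1) and $(\mathrm G_N)$, $|J|\le B$ on $|s|\le18N$.

For $\Re s\le-1$, integration by parts gives $|U(s)|\le\epsilon(1+|s|)e^{|cs|}$. Thus $|J|\le\epsilon B$ on the disc $|s+2N|\le N$. Apply the three-circle theorem with center $-2N$ and radii $N$, $8N$ and $16N$. Together with Cauchy's estimate, it gives
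$$
|J|+|J'|\le\epsilon^{1/4}B\qquad\text{on }[0,N+1].
$$

At an integer $j\in[1,N]$,
$$
J(j)=-\tilde\Psi(j),\qquad J'(j)=\Psi'(j)-\tilde\Psi'(j)-\Psi'(j)\tilde\Psi(j)V(j).
$$
Hence $|\tilde\Psi(j)|+|\tilde\Psi'(j)-\Psi'(j)|\le\epsilon^{1/4}B$. Also $|\Psi'(j)|=(j-1)!/p\ge1$, and $|\tilde\Psi''|\le B$ on $[0,N+1]$. Therefore
$$
\tilde\Psi'(s)=\Psi'(j)\{1+O(\epsilon^{1/5}B)\}\qquad\text{for }|s-j|\le\epsilon^{1/5}, \tag{B.3}
$$
and $\tilde\Psi$ has exactly one zero $\lambda_j$ in this interval. That zero is simple.

If $\lambda\in[0,N+\frac12]$ is any zero of $\tilde\Psi$, then $|\Psi(\lambda)|=|J(\lambda)|\le\epsilon^{1/4}B$. By the reflection formula, $|\Psi|$ is bounded below on this interval by a constant times the distance to $\{1,\dots,N\}$. So $\lambda$ is one of the $\lambda_j$.

Finally, (B.3) and the mean value theorem give
$$
e^{\tilde\ell(j)-\ell(j)}=\{1+O(\epsilon^{1/5}B)\}\prod_{i\ne j}\frac{i-j}{\lambda_i-j}=1+O(\epsilon^{1/5}B).
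$$
This proves (B.2).

**Step 2: the zeros determine the growth.** Assume the conclusion of Step 1. Let $\tilde\nu$ be the measure with mass $\tilde\sigma^2$ at $0$, and mass $\tilde\theta_j^2$ at each factor $\tilde\theta_j$ other than the $-1/\lambda_i$. Its support lies in $(-1/N,\tilde\gamma]$. For $r\ge2$,
$$
\tilde\ell^{(r)}(s)=(-1)^{r-1}(r-1)!\int\frac{y^{r-2}}{(1+ys)^r}\,\tilde\nu(dy). \tag{B.4}
$$
The same formula holds for $\ell$, with the measure $\nu$ that has mass $i^{-2}$ at $-1/i$ for each $i>N$.

Let $v$ be the total mass of $\tilde\nu$. On $[0,3]$ we have $v/16\le-\tilde\ell''\le4v$. Taking first and second differences in (B.2) gives
$$
v\le16\Big(\log\frac{N-1}{N-2}+4\epsilon^{1/6}\Big)\le\frac CN,\qquad
|\tilde\ell'(0)|\le\log N+2\epsilon^{1/6}+8v\le C\log N,
$$
with absolute constants. By (2.2),
$$
|\tilde\Psi(s)|\le(2/p)(1+2|s|)^N\exp\big(C|s|\log N+C|s|^2/N\big).
$$
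This implies $(\mathrm G_{N+1})$ whenever $C_1$ exceeds a constant that depends only on $p$.

Fix such a $C_1$, large enough that $\Psi$ itself satisfies $(\mathrm G_6)$ strictly. By Theorem 1, $\tilde\Psi$ satisfies $(\mathrm G_6)$ for small $\epsilon$. By induction, Steps 1 and 2 apply up to the largest $N$ with $C_2N\log N\le\log(1/\epsilon)$.

From now on, $N$ is this integer. Thus $N\asymp L$ and $\epsilon^{1/6}\le N^{-N}$, and we may assume that $N$ is large.

**Step 3: there is no large Pareto factor.** Let $m=2\lfloor N/20\rfloor$ and suppose that $\tilde\gamma>0$. Since $m$ is even, the integrand in (B.4) with $r=m$ is nonnegative. So, for $s\in[1,m+1]$,
$$
-\tilde\ell^{(m)}(s)\ge\frac{(m-1)!}{(1/\tilde\gamma+m+1)^m},\qquad
-\ell^{(m)}(s)\le(m-1)!\sum_{i\ge N-m}i^{-m}\le\frac{C(m-1)!}{(N-m)^m}.
$$
The $m$th difference at the points $1,\dots,m+1$ is an average of the $m$th derivative. By (B.2), the $m$th differences of $\tilde\ell$ and $\ell$ differ by at most $2^mN^{-N}\le N^{-m}$. It follows that $1/\tilde\gamma+m+1\ge C^{-1/m}(N-m)$, and hence
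$$\tilde\gamma\le2/N.$$

**Step 4: the cure rate.** By Step 3, $h=\tilde\ell-\ell$ is analytic on $|s|\le N/4$, and (B.4) gives $|h''|\le C/N$ there. Since $|h(1)|,|h(2)|\le1$, we obtain $|h|\le CN$ on this disc.

Let $k=\lfloor N/100\rfloor$, and interpolate $h$ at $1,\dots,k$. On $|s|\le k$, the Lagrange polynomial is at most $k(2k)^kN^{-N}$ in absolute value. Hermite's contour formula on the circle of radius $N/4\ge25k$ bounds the remainder by $CN12^{-k}$. Therefore
$$
|h(s)|\le e^{-2k}\qquad\text{for }|s|\le k. \tag{B.5}
$$
Since $h(0)=\log(p/\tilde p)-\sum_{i\le N}\log(\lambda_i/i)$, we conclude that
$$|\log(\tilde p/p)|\le e^{-2k}+2N\epsilon^{1/5}.$$
This gives $|\tilde p-p|\le e^{-aL}$.

**Step 5: the extreme value index.** By (B.4), (B.5) and Cauchy's estimate,
$$
\Big|\int y^r\,d(\tilde\nu-\nu)\Big|\le(r+2)e^{-2k}k^{-r-2}\le e^{-2k}k^{-r},\qquad0\le r\le k.
$$
Let $d=\lfloor k/10\rfloor$ and $q(y)=\mathsf T_d(1+2Ny)^2$, where $\mathsf T_d$ is the Chebyshev polynomial. All roots of $q$ are negative, so its coefficients are positive. Hence
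$$
\Big|\int q\,d(\tilde\nu-\nu)\Big|\le e^{-2k}q(1/k)\le e^{-2k}(2+4N/k)^{2d}\le1.
$$
We have $q\ge0$ everywhere, and $q\le1$ on the support of $\nu$, whose mass is at most $1/N$. So
$$\tilde\gamma^2q(\tilde\gamma)\le\int q\,d\tilde\nu\le2.$$
For $0\le z\le2$, we have $\mathsf T_d(1+2z)\ge\frac12(1+2\sqrt z)^d\ge\frac12e^{d\sqrt z/2}$. Thus
$$\tilde\gamma^2\exp\big(d\sqrt{N\tilde\gamma}\big)\le8.$$
Either $\tilde\gamma\le N^{-3}$, or $d\sqrt{N\tilde\gamma}\le\log(8N^6)$. In both cases, $\tilde\gamma\le CN^{-3}\log^2N$. ∎

## Appendix C: Proof of Theorem 3

The statements about intervals and estimators follow from (a) and (b) by the usual two-point argument. We construct the alternatives.

### C.1. Pareto and log-normal laws

Censoring cannot increase the Hellinger distance. It therefore suffices to bound the squared Hellinger distance between the laws of $T$ by a small multiple of $1/n$. For $p$, we shift $p$ by $an^{-1/2}$. For $\gamma$ in the Pareto case, we shift $\gamma$ by $an^{-1/2}$ and keep $t_*$ fixed. Both are regular parametric perturbations.

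For $\gamma$ in the log-normal case, we match moments. Take $\mu=0$ and $\sigma=1$, and let $\varsigma^2=1-2\theta^2$ for a small $\theta>0$. Compare
$$
X=\varsigma\zeta+W,\quad W\sim N(0,2\theta^2),\qquad\text{with}\qquad\tilde X=\varsigma\zeta+\tilde W,\quad\tilde W=\theta(\xi_1-\xi_2).
$$
Then $X$ is standard normal, and $\tilde X$ has the form (2.1) with $\tilde\gamma=\theta$. The variables $W$ and $\tilde W$ share their first three moments.

The fourth derivative of the density of $\varsigma\zeta$ at $x-y$ is at most $Ce^{-3x^2/8+|xy|}$ in absolute value. By Taylor's formula, the densities $f$ and $\tilde f$ of $X$ and $\tilde X$ satisfy, for $|x|\le1/(2\theta)$,
$$
|\tilde f(x)-f(x)|\le Ce^{-3x^2/8}\,\mathbb E\big(W^4e^{|xW|}+\tilde W^4e^{|x\tilde W|}\big)\le C\theta^4e^{-3x^2/8}.
$$
The integral of $(\tilde f-f)^2/f$ over this range is at most $C\theta^8$. Both laws have mass $O(e^{-1/(2\theta)})$ outside it. So the squared Hellinger distance is $O(\theta^8)$, and we take $\theta=an^{-1/8}$.

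### C.2. Weibull laws

Again let $\Psi(s)=1/\{p\Gamma(1-s)\}$, and now put $c=\log\tau_c$. We move $m$ distant zeros of $\Psi$ and add two new ones, keeping all zeros real.

Fix an integer $K\ge\max(8,8/\eta)$. For $m\ge3$, let $B=Km^3$. For $i=1,\dots,m$, let $\rho_i$ be an integer nearest to $\rho_i^0=B/(2i-1)^2$. Define
$$
P(s)=\prod_{i=1}^m(s-\rho_i),\qquad\omega(s)=\prod_{j=1}^{m+2}(s-j),\qquad Q=P-\vartheta\omega,\qquad\vartheta=\frac{(em)^{-16/K}}{16B^2}.
$$

**The roots of $Q$ are real.** Put $y_0=2B$ and $y_k=B/(2k)^2$ for $1\le k\le m$. For $k\ge1$, direct calculation gives
$$|y_k-\rho_i^0|\ge K|2k-2i+1|/8\ge1.$$
Hence $y_0>\rho_1>y_1>\dots>\rho_m>y_m\ge2m$. The product formula for the cosine gives
$$
\prod_{i\le m}|1-\rho_i^0/y_k|=\prod_{i\le m}\Big|1-\frac{(2k)^2}{(2i-1)^2}\Big|\ge|\cos\pi k|=1,
$$
because the omitted factors lie in $(0,1)$.

Rounding $\rho_i^0$ to $\rho_i$ multiplies the $i$th factor by at least $1-e_i$, where $e_i=4/(K|2k-2i+1|)\le1/2$. Since $\sum_ie_i\le(8/K)\log(em)$, we obtain
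$$|P(y_k)|\ge(em)^{-16/K}y_k^m,\qquad1\le k\le m.$$
Also $\sum_i\rho_i\le4B/3$, so $P(y_0)\ge y_0^m/3$. On the other hand,
$$
0<\vartheta\omega(y_k)\le\tfrac14(em)^{-16/K}y_k^m,\qquad0\le k\le m.
$$
Thus $Q(y_k)$ has the same sign as $P(y_k)$, namely $(-1)^k$. This gives $m$ roots of $Q$ in $(y_m,y_0)$. There is another root above $y_0$, because $Q(y_0)>0$ and $Q(+\infty)=-\infty$.

Next, $\omega(0)/P(0)=(m+2)!/\prod_i\rho_i$. Using $m<\rho_i\le2B/i^2$, we find
$$
(2Ke^3)^{-m}\le\omega(0)/P(0)\le(m+2)^2. \tag{C.1}
$$
So $Q(0)/P(0)>0$. For $y\ge2B$, we have $\omega(-y)/P(-y)\ge y^2/e$, so $Q/P$ is negative at $-2\vartheta^{-1/2}$. The last root of $Q$ therefore lies in $(-2\vartheta^{-1/2},0)$.

**The alternative.** Put $\tilde\Psi=\Psi Q/P$. The $\rho_i$ are distinct zeros of $\Psi$, so $\tilde\Psi$ has the form (2.2), with
$$
\tilde p=\frac{p}{1-\vartheta\omega(0)/P(0)}.
$$
By (C.1), $\tilde p\to p<1$ as $m\to\infty$. So $\tilde\Psi$ defines a member $\tilde F$ of $\mathcal P$ for large $m$. With $C$ depending on $K$ and $p$, it satisfies
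$$
\tilde p-p\ge e^{-Cm},\qquad\tilde\gamma\ge\tfrac12\vartheta^{1/2}\ge C^{-1}m^{-3-8/K}. \tag{C.2}
$$

**The distance between the samples.** We have
$$
\tilde M(s)-M(s)=\vartheta M(s)\,\frac{\omega(s)}{Q(s)}=\pm\,\frac{p\,\vartheta\,\Gamma(m+3-s)}{Q(s)}.
$$
This function is analytic in the strip $0\le\Re s\le m$, and decays exponentially there. On the line $\Re s=m$, every root of $Q$ is at distance at least $m$, so $|Q|\ge\vartheta m^{m+2}$. Moving the inversion integral to this line gives
$$
|\tilde g(x)-g(x)|\le\frac{e^{mx}m^{-m-2}}{2\pi}\int_{\mathbb R}|\Gamma(3-iu)|\,du.
$$
Failure times beyond $\tau_c$ are never observed. Hence
$$\Delta_n(\tilde F)\le n\int_{-\infty}^c|\tilde g-g|\le Cne^{mc}m^{-m}.$$
This tends to zero for $m=\lceil3\log n/\log\log n\rceil$, and (C.2) gives the stated separations. ∎

## Appendix D: Proof of Theorem 4

Let $\Lambda=-\log(1-F)$. The function $F$ is continuous and censoring is independent. So $\delta\mathbf 1_{\{Z\le t\}}-\Lambda(Z\wedge t)$ is a centered martingale with variance at most $\Pr(\delta=1)\le1$; see [11, Chapters 1 and 2]. The maximal inequality for the average of $n$ independent copies gives $\Pr\{d_n(F)>r\}\le1/(nr^2)$. Taking $r=(n\alpha)^{-1/2}$ gives the coverage.

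Almost surely, $F(\max_iZ_i)<1$. Then $d_n$ is continuous at $F$ for the supremum norm, and so $d_n(\hat F)\le d_n(F)+1/n$.

Finally, $R(t)=\int_0^tY_n\,d(\tilde\Lambda-\Lambda)$ satisfies $|R|\le d_n(F)+d_n(\tilde F)$. Since $1/Y_n$ is nondecreasing, integration by parts gives, for $t\le t_0$,
$$
|\tilde F(t)-F(t)|\le|\tilde\Lambda(t)-\Lambda(t)|=\Big|\int_0^t\frac{dR}{Y_n}\Big|\le\frac{2\sup|R|}{Y_n(t_0)}.
$$
This proves the last inequality. ∎

The classical theorems of complex analysis used in the appendices can be found in [12] and [14].
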